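# Uniform Rates for Mann Iterations of Bregman Nonexpansive Mappings When the Bregman Distance Is Comparable to a Squared Metric

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $g$ be a strongly coercive convex function on a reflexive Banach space which is bounded, uniformly convex and uniformly smooth on bounded sets. Let $T$ be a self-mapping of a closed convex set which has a fixed point and satisfies $D_g(Tx,Ty)\le D_g(x,y)$. For the classical and the Bregman Mann iteration, we bound the residual of the last iterate in terms of $\tau_n=\sum_{i<n}\gamma_i(1-\gamma_i)$. If $d^2\le D_g\le\kappa d^2$ for some metric $d$, then $D_g(Tx_n,x_n)=O(\tau_n^{-1/\kappa})$, with a constant depending only on $\kappa$ and the initial Bregman distance to a fixed point. This covers every power $\|\cdot\|^s$, $s>1$, on $L^p$, $1<p<\infty$. If the Hessian of $g$ is Hölder continuous and uniformly positive on bounded sets, we obtain the Baillon–Bruck order $\|x_n-Tx_n\|=O(\tau_n^{-1/2})$. Without either extra assumption, $\tau_n\to\infty$ still implies that the residual tends to zero and that the classical iteration converges weakly.

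## 1. Introduction

Throughout, $E$ is a real reflexive Banach space, $C\subset E$ is nonempty, closed and convex, and $F(T)$ is the fixed point set of a mapping $T:C\to C$. Given $x_1\in C$ and $\{\gamma_n\}\subset[0,1]$, Mann's iteration [1] is
$$x_{n+1}=\gamma_nx_n+(1-\gamma_n)Tx_n.\tag{1}$$
Put $\tau_n=\sum_{i=1}^{n-1}\gamma_i(1-\gamma_i)$.

Suppose first that $T$ is nonexpansive, $F(T)\ne\emptyset$ and $\tau_n\to\infty$. In uniformly convex spaces, Groetsch [2] proved that $\|x_n-Tx_n\|\to0$. Reich [3] proved weak convergence when the norm is also Fréchet differentiable. The central quantitative result, valid in every normed space, is
$$\|x_n-Tx_n\|\le\frac{\operatorname{diam}C}{\sqrt{\pi\tau_n}}.\tag{2}$$
It is due to Baillon and Bruck [4] for constant $\gamma_n$, and to Cominetti, Soto and Vaisman [5] in general.

For a differentiable convex function $g:E\to\mathbb R$, the Bregman distance is
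$$D_g(x,y)=g(x)-g(y)-\langle x-y,\nabla g(y)\rangle .$$
We call $T$ *Bregman nonexpansive* if
$$D_g(Tx,Ty)\le D_g(x,y),\qquad x,y\in C.\tag{3}$$
Pang, Naraghirad and Wen [6] proposed developing the theory of Mann iterations for mappings of this kind. For Bregman relatively nonexpansive mappings, and under the condition $\tau_n\to\infty$, they studied
$$x_{n+1}=\operatorname{proj}^g_C\nabla g^*\big[\gamma_n\nabla g(x_n)+(1-\gamma_n)\nabla g(Tx_n)\big].\tag{4}$$
Here $g^*$ is the conjugate of $g$ and $\operatorname{proj}_C^g$ is the Bregman projection. Their estimate [6, (58)] gives only $\liminf\|x_n-Tx_n\|=0$, and their concluding argument uses weak sequential continuity of $\nabla g$.

For nonexpansive mappings, one passes from the best iterate to the last one because the residual decreases, by the triangle inequality. The following example shows why this reasoning does not carry over to (3).

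**Example 1.** (a) Let $E=\mathbb R$, $g(a)=a^2+\cos a$ and $Ta=\min\{a+2\pi,100\}$. Since $D_g(a,b)=\int_b^a(a-t)g''(t)\,dt$ and $g''$ is positive and $2\pi$-periodic, (3) holds. For (1) with $x_1=0$ and $\gamma_1=3/4$, the residual increases:
$$D_g(Tx_1,x_1)=4\pi^2,\qquad D_g(Tx_2,x_2)=4\pi^2+2\pi .$$

(b) Let $E=\ell^p$ with $1<p<\infty$, $p\ne2$, and let $g=\|\cdot\|^p/p$. Put $\phi(a)=|a|^{p/2}\operatorname{sgn}a$ and
$$T(a_1,a_2,\dots)=\big(\phi^{-1}(1+\varepsilon\phi(a_1)),\,0,\,a_2,\,a_3,\dots\big).$$
For small $\varepsilon>0$, inequality (17) below gives (3), and $T$ has a fixed point. The first coordinate is not Lipschitz near $a_1=0$ if $p<2$, or near $\phi(a_1)=-1/\varepsilon$ if $p>2$. So $T$ is not nonexpansive for any equivalent norm.

In this paper we prove analogues of (2) for both (1) and (4). We assume (3), $F(T)\neq\emptyset$, and the conditions on $g$ used in [6], which are recalled in Section 2. Say that $D_g$ is *$\kappa$-metric* on a set if some metric $d$ on that set satisfies
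$$d(x,y)^2\le D_g(x,y)\le\kappa\,d(x,y)^2 .$$

- If $D_g$ is $\kappa$-metric on $C$ and $z\in F(T)$, then $D_g(Tx_n,x_n)\le c(\kappa)D_g(z,x_1)(1+\tau_n)^{-1/\kappa}$ (Theorem 7).
- If the Hessian of $g$ is Hölder continuous and uniformly positive on bounded sets, then $\|x_n-Tx_n\|=O(\tau_n^{-1/2})$ (Theorem 8).
- A uniform rate exists whenever, on bounded sets, $D_g$ dominates the square of a metric that controls the norm (Theorem 9).
- With no further assumption on $g$, the condition $\tau_n\to\infty$ gives $\|x_n-Tx_n\|\to0$ and weak convergence of (1) (Theorem 10).

Fixed points of Bregman nonexpansive actions were studied by Muoi and Wong [7]. The Opial type argument at the end of Theorem 10 is known; see [8–10]. The closest quantitative work is that of Pischke and Kohlenbach [11], on Picard and Halpern type iterations of Bregman strongly nonexpansive mappings. Some other Bregman methods have no uniform last-iterate rate at all [12]. We know of no earlier dimension-free last-iterate bound for (1) or (4) under (3) in $L^p$, $p\ne2$.

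Our proof compares the Mann sequence with Picard orbits along a random walk. This adapts Chernoff's $\sqrt n$ lemma [13] and its nonlinear version [14]; random walks also underlie [4, 5]. The additional point is that the comparison bounds the total later Jensen gap by the gap at a single step. A version of Widman's hole-filling argument [15] then replaces monotonicity of the residual.

## 2. Bregman Distances and Bregman Means

We assume from now on that $g:E\to\mathbb R$ is convex, that $g(x)/\|x\|\to\infty$ as $\|x\|\to\infty$, and that $g$ is bounded, uniformly convex and uniformly smooth on bounded sets. This includes $\|\cdot\|^s/s$, $s>1$, on any uniformly convex and uniformly smooth space. We use the following standard facts (see [6, Section 2] and [16, Sections 3.6 and 3.7]).

**(F1)** The gradient $\nabla g:E\to E^*$ is a bijection with inverse $\nabla g^*$. Both mappings, and $D_g$, are bounded and uniformly continuous on bounded sets.

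**(F2)** For bounded sequences, $D_g(u_n,w_n)\to0$ if and only if $\|u_n-w_n\|\to0$.

**(F3)** If $\|z\|\le R$ and $\min\{D_g(x,z),D_g(z,x)\}\le R$, then $\|x\|$ is bounded in terms of $g$ and $R$. This follows from (F1) and the strong coercivity of $g$ and $g^*$.

We also need the three-point identity
$$D_g(x,y)=D_g(x,w)+D_g(w,y)+\langle x-w,\nabla g(w)-\nabla g(y)\rangle\tag{5}$$
and the characterization of $w=\operatorname{proj}_C^gx$ by
$$w\in C,\qquad\langle y-w,\nabla g(w)-\nabla g(x)\rangle\ge0\quad(y\in C).\tag{6}$$

The two iterations will be treated together. For (1), put
$$\Delta(x,y)=D_g(x,y),\qquad M_\gamma(x,x')=\gamma x+(1-\gamma)x'.$$
For (4), put
$$\Delta(x,y)=D_g(y,x),\qquad M_\gamma(x,x')=\operatorname{proj}_C^g\nabla g^*[\gamma\nabla g(x)+(1-\gamma)\nabla g(x')].$$
In both cases $x_{n+1}=M_{\gamma_n}(x_n,Tx_n)$. For $x,x'\in C$ and $w=M_\gamma(x,x')$, define
$$I_\gamma(x,x')=\gamma\Delta(x,w)+(1-\gamma)\Delta(x',w).$$
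In case (1) this is the Jensen gap of $g$, called Bregman information in [17].

**Lemma 2.** *Let $x,x'\in C$, $\gamma\in[0,1]$ and $w=M_\gamma(x,x')$.*

(a) *For every $y\in C$,*
$$\Delta(w,y)+I_\gamma(x,x')\le\gamma\Delta(x,y)+(1-\gamma)\Delta(x',y).$$

(b) *If $T$ satisfies (3), then $I_\gamma(Tx,Tx')\le I_\gamma(x,x')$.*

(c) *$I_\gamma(x,x')\ge2\gamma(1-\gamma)I_{1/2}(x,x')$.*

(d) *If $d$ is a metric with $d^2\le\Lambda\Delta$ on $\{x,x',w\}$, then $\gamma(1-\gamma)d(x,x')^2\le\Lambda I_\gamma(x,x')$.*

*Proof.* Expand $\Delta(x,y)$ and $\Delta(x',y)$ by (5), with intermediate point $w$, and average with weights $\gamma$ and $1-\gamma$. The averaged duality term vanishes in case (1), and is nonnegative by (6) in case (4). This proves (a).

For (b), apply (a) to the pair $Tx,Tx'$ with $y=Tw$, and use (3).

For (c), note that $I_\gamma(x,x')\ge\gamma(1-\gamma)[\Delta(x,w)+\Delta(x',w)]$, and apply (a) with weight $1/2$ and $y=w$.

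Part (d) follows from the triangle inequality and $\gamma a^2+(1-\gamma)b^2\ge\gamma(1-\gamma)(a+b)^2$. ∎

## 3. Rates and Convergence Theorems for Bregman Nonexpansive Mappings

In this section $T:C\to C$ satisfies (3), $z\in F(T)$, and $\{x_n\}$ is generated by (1) or (4) with arbitrary $\gamma_n\in[0,1]$. Put
$$v_i=\gamma_i(1-\gamma_i),\qquad j_i=I_{\gamma_i}(x_i,Tx_i),$$
$$t_{m,n}=1+\sum_{i=m}^{n-1}v_i,\qquad G_{m,n}=\sum_{i=m}^{n-1}j_i .$$
When $v_m>0$, put $\rho_m=(j_m/v_m)^{1/2}$. Finally, let
$$Q=\{x\in C:\Delta(x,z)\le\Delta(x_1,z)\}.$$

**Lemma 3.** *The set $Q$ is invariant under $T$ and under all the means $M_\gamma$. If $\|x_1\|,\|z\|\le R$, then $Q$ lies in a ball depending only on $g$ and $R$. Moreover,*
$$\Delta(x_n,z)+G_{m,n}\le\Delta(x_m,z)\qquad(m\le n).\tag{7}$$
*If $d$ is a metric on $Q$ with $d^2\le\Lambda\Delta$, and $v_m>0$, then*
$$d(T^kx_m,T^{k+1}x_m)^2\le\Lambda\rho_m^2\qquad(k\ge0).\tag{8}$$

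*Proof.* Invariance and (7) follow from (3) and Lemma 2(a) with $y=z$. Boundedness follows from (F1) and (F3). Lemma 2(b) gives $I_{\gamma_m}(T^kx_m,T^{k+1}x_m)\le j_m$, so Lemma 2(d) gives (8). ∎

We now set up the comparison with a Picard orbit. Fix $m$. For $i\ge m$ and $k\ge0$, write
$$y_k=T^kx_m,\qquad U(i,k)=\Delta(x_i,y_k)+G_{m,i},$$
$$\mu_i=\sum_{l=m}^{i-1}(1-\gamma_l),\qquad k_i=\lfloor\mu_i\rfloor .$$
Let $X_l$ be independent random variables, equal to $0$ with probability $\gamma_l$ and to $1$ otherwise. The *walk from $(n,k)$* is
$$W_i=k-\sum_{l=i}^{n-1}X_l,\qquad i=n,n-1,\dots,m.$$
Time runs downward, and stopping times and martingales refer to this order.

The process $Z_i=W_i-\mu_i$ has independent centered increments, bounded by $1$, with variances $v_l$. Let $t=t_{m,n}$. Kolmogorov's inequality and optional stopping give, for $h>0$ and every stopping time $\nu\in[m,n]$,
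$$\mathbb P\Big(\max_i|Z_i-Z_n|\ge h\Big)\le\frac t{h^2},\qquad\mathbb EZ_\nu^2\le Z_n^2+t-1,\qquad\mathbb E(Z_\nu-Z_n)^4\le3t^2.\tag{9}$$

**Lemma 4.** *Consider the walk from $(n,k)$, where $k\ge0$. Let $\nu\in[m,n]$ be a stopping time such that $W_i\ge1$ for $\nu<i\le n$. Then*
$$U(n,k)\le\mathbb E\,U(\nu,W_\nu).$$

*Proof.* For $l\ge1$, (3) gives $\Delta(Tx_i,y_l)\le\Delta(x_i,y_{l-1})$. Hence Lemma 2(a) gives
$$U(i+1,l)\le\gamma_iU(i,l)+(1-\gamma_i)U(i,l-1).$$
So the process $U(i,W_i)$, stopped at $\nu$, is a submartingale. ∎

In the next two lemmas, $d$ is a metric on $Q$ and $\Lambda\ge1$ is a constant with
$$\Lambda^{-1}d^2\le\Delta\le\Lambda d^2\quad\text{on }Q.\tag{10}$$
The letter $c$ denotes constants which may change from line to line.

**Lemma 5.** *Assume (10), and suppose that $d(y_k,y_{k+1})\le r$ for all $k\ge0$. Let $n\ge m$ and $t=t_{m,n}$. The following hold with $c$ depending only on $\Lambda$.*

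(a) *$U(n,k_n)\le cr^2t$ and $d(x_n,Tx_n)^2\le cr^2t$.*

(b) *If also $\Delta\le\kappa d^2+b\,d^{2+\beta}$ on $Q$, where $1\le\kappa\le\Lambda$, $b\ge0$ and $0<\beta\le1$, then*
$$G_{m,n}\le r^2t\,\big[\kappa+ct^{-1/4}+cb\,(r^2t)^{\beta/2}\big].$$

*Proof.* (a) Let $S=\max_{m\le i\le n}U(i,k_i)$ be attained at $i=n'$, and put $L=\lceil2\Lambda\sqrt t\,\rceil+1$. Run the walk from $(n',k_{n'}+L)$, so that $L-1<Z_{n'}\le L$. Let $\nu$ be the first time at which $W_i=k_i$, and let $\nu=m$ if there is none. The integer $W_i-k_i$ starts at $L$ and changes by at most $1$ at each step. It is therefore positive before $\nu$, and Lemma 4 applies.

If $W_\nu=k_\nu$, then $U(\nu,W_\nu)\le S$ and $Z_\nu\le0$. By (9), this event has probability at most $t/(L-1)^2\le1/(4\Lambda^2)$. Otherwise $\nu=m$ and $W_m=Z_m$, so
$$U(\nu,W_\nu)=\Delta(y_0,y_{W_m})\le\Lambda r^2Z_\nu^2 .$$
It follows that
$$U(n',k_{n'}+L)\le\Lambda r^2(L^2+t)+\frac S{4\Lambda^2}.$$
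By (10) and the triangle inequality,
$$S\le2\Lambda^2U(n',k_{n'}+L)+2\Lambda L^2r^2\le\frac S2+cr^2t .$$
This proves the first assertion. For the second, take $k=k_n$ and use (3):
$$d(x_n,Tx_n)\le d(x_n,y_k)+r+d(Tx_n,y_{k+1})\le2\sqrt{\Lambda U(n,k_n)}+r .$$

(b) Run the walk from $(n,k_n)$, so that $|Z_n|\le1$. Now let $\nu$ be the first time at which $W_i=0$, and let $\nu=m$ if there is none. Put $Y=|Z_\nu|$.

*Claim.* We have
$$d(x_\nu,y_{W_\nu})\le rY+cr\sqrt{1+Y},\qquad G_{m,\nu}\le cr^2(1+Y).$$

If $W_\nu>0$, then $\nu=m$, $x_\nu=y_0$ and $W_\nu=Y$, and the claim is clear. If $W_\nu=0$, then $Y=\mu_\nu$. Hence $k_\nu\le Y$, and $t_{m,\nu}\le1+Y$ because $v_l\le1-\gamma_l$. Part (a) gives $U(\nu,k_\nu)\le cr^2(1+Y)$. Since $d(x_\nu,y_0)\le d(x_\nu,y_{k_\nu})+rk_\nu$, the claim follows.

The claim and the assumed upper bound on $\Delta$ give
$$U(\nu,W_\nu)\le\kappa r^2Y^2+cr^2(1+Y)^{3/2}+cb\,r^{2+\beta}(1+Y)^{2+\beta}.$$
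By (9), $\mathbb EY^2\le t$ and $\mathbb E(1+Y)^4\le ct^2$. As $G_{m,n}\le U(n,k_n)$, Lemma 4 and Hölder's inequality finish the proof. ∎

We next fix the final index $n$ and vary $m$. Write $t_m=t_{m,n}$ and $H_m=G_{m,n}$. Thus $t_1=1+\tau_n$ and $t_i-t_{i+1}=v_i\le1/4$. Since
$$\log\frac{t_i}{t_{i+1}}\le\frac{v_i}{t_{i+1}}\le\frac{v_i}{t_i}+\frac14\Big(\frac1{t_{i+1}}-\frac1{t_i}\Big),$$
we have
$$\sum_{i<m}\frac{v_i}{t_i}\ge\log\frac{t_1}{t_m}-\frac14\qquad(m\le n).\tag{11}$$

**Lemma 6.** *Assume (10). Let $\alpha,\varepsilon\in(0,1]$ and $c_0\ge0$. Suppose that every $m<n$ with $v_m>0$ satisfies*
$$\rho_m^2t_m\ge H_m\big[\alpha-c_0t_m^{-1/4}-c_0(t_m/t_1)^\varepsilon\big].\tag{12}$$
*Then, with $c$ depending only on $\Lambda$, $c_0$ and $\varepsilon$,*
$$H_m\le c\,\Delta(x_1,z)\,(t_m/t_1)^\alpha\qquad(m\le n),\tag{13}$$
$$d(x_n,Tx_n)^2\le c\,\Delta(x_1,z)\,t_1^{-\alpha}.\tag{14}$$

*Proof.* We have $H_{i+1}=H_i-j_i$. By (12) and the inequality $1-u\le e^{-u}$,
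$$H_{i+1}\le H_i\exp\Big(-\frac{v_i}{t_i}\big[\alpha-c_0t_i^{-1/4}-c_0(t_i/t_1)^\varepsilon\big]\Big).$$
This also holds when $v_i=0$. Comparison with integrals over $[1,t_1]$ gives
$$\sum_{i<n}v_it_i^{-5/4}\le4,\qquad\sum_{i<n}v_it_i^{\varepsilon-1}\le t_1^\varepsilon/\varepsilon .$$
Multiplying over $i<m$, and using (11) and (7), we obtain (13).

If $t_1<2$, then (14) follows from
$$d(x_n,Tx_n)\le d(x_n,z)+d(Tx_n,z)\le2\sqrt{\Lambda\Delta(x_1,z)} .$$
Otherwise let $m$ be the largest index with $t_m\ge2$. Then $t_m\le9/4$ and $\sum_{i=m}^{n-1}v_i\ge1$. Hence some $i\in[m,n)$ has $v_i>0$ and $\rho_i^2\le H_m$. By (8), Lemma 5(a) applies to the Picard orbit of $x_i$ with $r^2=\Lambda\rho_i^2$. It gives $d(x_n,Tx_n)^2\le cH_m$, and (14) follows from (13). ∎

**Theorem 7.** *Let $g$ be as in Section 2, let $T:C\to C$ be Bregman nonexpansive, and let $z\in F(T)$. Let $\{x_n\}$ be generated by (1) or (4) with arbitrary $\gamma_n\in[0,1]$. Suppose that $D_g$ is $\kappa$-metric on $C$, or only on $Q$, for some $\kappa\ge1$. Then*
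$$D_g(Tx_n,x_n)\le\frac{c\,D_g(z,x_1)}{(1+\tau_n)^{1/\kappa}}\qquad(n\ge1),\tag{15}$$
*where $c$ depends only on $\kappa$.*

*Proof.* We have $d^2\le\Delta\le\kappa d^2$ on $Q$, so (10) holds with $\Lambda=\kappa$. Let $m<n$ and $v_m>0$. Since $d^2\le\Delta$, (8) holds with constant $1$, and we may take $r=\rho_m$ and $b=0$ in Lemma 5(b). Thus
$$H_m\le\rho_m^2t_m\big(\kappa+ct_m^{-1/4}\big).$$
As $1/(\kappa+u)\ge1/\kappa-u$ for $u\ge0$, condition (12) holds with $\alpha=1/\kappa$ and $\varepsilon=1$. Now (14) gives (15), because $D_g$ is comparable to $d^2$ in either order of its arguments. ∎

For smoother $g$, the effective value of $\kappa$ tends to $1$ at small scales. Theorem 7 then makes the errors summable over the scales.

**Theorem 8.** *Let $g$ be as in Section 2 and twice Fréchet differentiable. Suppose that, on each ball, $\nabla^2g$ is Hölder continuous and $\nabla^2g(x)[h,h]$ is bounded below by a positive multiple of $\|h\|^2$. Let $T:C\to C$ be Bregman nonexpansive, $z\in F(T)$ and $\|x_1\|,\|z\|\le R$. Then both (1) and (4) satisfy*
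$$\|x_n-Tx_n\|\le\frac{c\,\|x_1-z\|}{\sqrt{1+\tau_n}}\qquad(n\ge1),$$
*where $c$ depends only on $g$ and $R$.*

*Proof.* Let $B\supset Q$ be the ball from Lemma 3, and let $\beta\in(0,1]$ be a Hölder exponent of $\nabla^2g$ on $B$. Put $|h|_x=(\frac12\nabla^2g(x)[h,h])^{1/2}$. For $x,w\in B$, these norms are uniformly equivalent to $\|\cdot\|$, and
$$|h|_w\le(1+c\|w-x\|^\beta)\,|h|_x .$$
Let $d(x,y)$ be the infimum of $\int|\sigma'(u)|_{\sigma(u)}\,du$ over polygonal paths $\sigma$ in $B$ from $x$ to $y$. This metric is comparable to $\|x-y\|$.

The segment $[x,y]$, and every such path of length at most $2d(x,y)$, stays within norm distance $c\,d(x,y)$ of $x$. Therefore $d(x,y)$ and $|x-y|_x$ agree up to a factor $1+c\,d(x,y)^\beta$. By Taylor's formula, so do $\Delta(x,y)$ and $|x-y|_x^2$. Hence
$$\Delta\le d^2(1+cd^\beta),\qquad d^2\le\Delta\,(1+cd^\beta)\qquad\text{on }B.\tag{16}$$
In particular, (10) holds for some $\Lambda$, and $D_g$ is $\Lambda^2$-metric on $B$. The proof of Theorem 7 and (13) give
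$$H_m\le c\,(t_m/t_1)^{1/\Lambda^2}.$$

We verify (12) with $\alpha=1$ and $\varepsilon=\beta/(2\Lambda^2)$. Let $v_m>0$. There is nothing to prove unless $\rho_m^2t_m<H_m$. In that case, with $\eta=(t_m/t_1)^\varepsilon\le1$,
$$\rho_m^\beta\le(\rho_m^2t_m)^{\beta/2}\le c\eta .$$
By (8), $d(y_k,y_{k+1})\le c\rho_m$. The mean $w=M_{\gamma_m}(y_k,y_{k+1})$ satisfies $\Delta(w,y_k)\le\Delta(y_{k+1},y_k)$ by Lemma 2(a). So the points $y_k,y_{k+1},w$ lie within $c\rho_m$ of each other. By (16) and Lemma 2(b),(d),
$$d(y_k,y_{k+1})^2\le r^2:=(1+c\eta)\rho_m^2 .$$
Lemma 5(b), with $\kappa=1$, now gives
$$H_m\le\rho_m^2t_m\big(1+ct_m^{-1/4}+c\eta\big).$$
This implies (12). The theorem follows from (14), since $\Delta(x_1,z)\le c\|x_1-z\|^2$. ∎

A uniform rate survives if only the lower metric bound is kept.

**Theorem 9.** *Let $g$ be as in Section 2. Suppose that every ball of $E$ carries a metric $d$ with $d^2\le D_g$, such that $d(u_n,w_n)\to0$ implies $\|u_n-w_n\|\to0$. Then, for all $R,\varepsilon>0$, there is $\Theta=\Theta(g,R,\varepsilon)$ with the following property. If $T:C\to C$ is Bregman nonexpansive, $z\in F(T)$ and $\|x_1\|,\|z\|\le R$, then both (1) and (4) satisfy*
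$$\tau_n\ge\Theta\ \Longrightarrow\ \|x_n-Tx_n\|\le\varepsilon .$$

*Proof.* Let $B\supset Q$ be the ball from Lemma 3, and put
$$K=\sup_{B\times B}D_g,\qquad\Omega(s)=\sup\{D_g(x,y):x,y\in B,\ d(x,y)\le s\}.$$
By the hypothesis and (F2), $\Omega(s)\to0$ as $s\to0$.

Define $A$ by $A^4=\log t_1-1/4$, assuming $\tau_n$ so large that $A\ge1$. By (7) and (11), some $m<n$ has $v_m>0$ and $\rho_m^2t_m\le K/A^4$. By (8), $d(y_k,y_{k+1})\le\rho_m$ for all $k$.

Let $L=\lceil A\sqrt{t_m}\rceil+1\le3A\sqrt{t_m}$ and $k=k_n+L$. Run the walk from $(n,k)$ and stop it when $W_i=0$ or $i=m$. By (9), outside an event of probability at most $A^{-2}$ we have $0<Z_i<2L$ for all $i$. In that case the walk stops at $m$ with $W_m<2L$, and $d(y_0,y_{W_m})\le6\sqrt K/A$. Since always $U\le2K$, Lemma 4 gives
$$\Delta(x_n,y_k)\le\Omega(6\sqrt K/A)+2K/A^2 .$$
By (3), $d(x_n,Tx_n)\le2\sqrt{\Delta(x_n,y_k)}+\sqrt K/A^2$. This bound tends to zero as $A\to\infty$, independently of $C$, $T$ and $\{\gamma_n\}$. ∎

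The last theorem needs no metric.

**Theorem 10.** *Let $g$ be as in Section 2, let $T:C\to C$ be Bregman nonexpansive with $F(T)\ne\emptyset$, and suppose that $\tau_n\to\infty$. Then $\|x_n-Tx_n\|\to0$ for both iterations, and there is $q\in F(T)$ such that:*

(a) *for (1), $x_n\rightharpoonup q$;*

(b) *for (4), $\nabla g(x_n)\rightharpoonup\nabla g(q)$ if $C=E$, and $x_n\rightharpoonup q$ if $\nabla g$ is weakly sequentially continuous.*

*Proof.* Let $K=\sup_{Q\times Q}D_g$ and fix $\delta>0$. For large $n$, let $l$ be the largest index with $\sum_{i=l}^{n-1}v_i\ge\delta$. Then $l\to\infty$ as $n\to\infty$, so $G_{l,n}\to0$ by (7). By Lemma 2(c), some $m\in[l,n)$ satisfies
$$I_{1/2}(x_m,Tx_m)\le G_{l,n}/(2\delta).$$
By (F2), both $x_m$ and $Tx_m$ approach their mean, and so $\varepsilon_n:=\Delta(Tx_m,x_m)\to0$.

Put $y_k=T^kx_m$. Lemma 2(a) gives $\Delta(x_{m+1},y_0)\le\varepsilon_n$. Together with (3), it also gives
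$$\Delta(x_{i+1},y_k)\le\Delta(x_i,y_k)+(1-\gamma_i)K,\qquad\Delta(x_{i+1},y_{k+1})\le\Delta(x_i,y_k)+\gamma_iK .$$
For each $i$ with $m<i<n$, use the inequality with the smaller error, which is at most $2Kv_i$. By the choice of $l$, we reach an index $k$ with $\Delta(x_n,y_k)\le\varepsilon_n+2K\delta$. By (3), the same bound holds for $\Delta(Tx_n,y_{k+1})$ and $\Delta(y_{k+1},y_k)$. As $\delta$ is arbitrary, (F2) gives $\|x_n-Tx_n\|\to0$.

Take any subsequence along which $x_n\rightharpoonup w$ in case (1), or $\nabla g(x_n)\rightharpoonup\nabla g(w)$ in case (4). Put $q=\operatorname{proj}^g_Cw$; in case (1), $q=w$. The difference $\Delta(x,y)-\Delta(x,q)$ is a continuous affine function of $x$ in the first case, and of $\nabla g(x)$ in the second. Along the subsequence, (5) and (6) therefore give
$$\lim\,[\Delta(x_n,y)-\Delta(x_n,q)]=\Delta(w,y)-\Delta(w,q)\ge\Delta(q,y)\qquad(y\in C).$$
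For $y=Tq$ the left side is nonpositive, since
$$\Delta(x_n,Tq)=\Delta(Tx_n,Tq)+o(1)\le\Delta(x_n,q)+o(1).$$
Thus $Tq=q$.

Suppose that another subsequence produces $q'$. By (7), the whole sequence $\Delta(x_n,q')-\Delta(x_n,q)$ converges. Its limit is at least $\Delta(q,q')$ and at most $-\Delta(q',q)$, so $q=q'$. This proves (a), and (b) when $C=E$. If $\nabla g$ is weakly sequentially continuous, every weak cluster point of $\{x_n\}$ lies in $C$ and can serve as $w$, so it equals $q$. ∎

## 4. Applications (Rates in Classical Banach Spaces)

For $1<p<\infty$, put $\kappa_p=4\max\{p-1,\,1/(p-1)\}$.

**Theorem 11.** *In each of the following cases, $D_g$ is $\kappa$-metric on $E$. Hence (15) holds for both iterations and every Bregman nonexpansive $T:C\to C$ with a fixed point.*

(a) *$E$ is a closed subspace of $L^p$ or the self-adjoint part of the Schatten class $S_p$, $g=\|\cdot\|^p/p$, and $\kappa=\kappa_p$.*

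(b) *$E$ is as in (a), $g=\|\cdot\|^s/s$ with $s>1$, and $\kappa=\kappa_p\kappa_s$.*

(c) *$g$ is $\mu$-strongly convex with $L$-Lipschitz gradient on $E$, and $\kappa=\min\{L/\mu,\,2\sqrt{L/\mu}\}$.*

*Proof.* (a) Let $\delta_p$ be the Bregman distance of $|a|^p/p$ on $\mathbb R$. Put $\phi(a)=|a|^{p/2}\operatorname{sgn}a$ and $\theta=\min\{1/p,1-1/p\}$. We show that
$$\frac\theta2\,(\phi(a)-\phi(b))^2\le\delta_p(a,b)\le2(1-\theta)\,(\phi(a)-\phi(b))^2.\tag{17}$$
With $A=|a|^p$, $B=|b|^p$ and $\lambda=1/p$,
$$\delta_p(a,b)=\lambda A+(1-\lambda)B\mp A^\lambda B^{1-\lambda},\qquad(\phi(a)-\phi(b))^2=(\sqrt A\mp\sqrt B)^2,$$
where the minus signs apply when $ab\ge0$. For the plus signs, Young's inequality gives $\theta(A+B)\le\delta_p\le2(1-\theta)(A+B)$, which suffices.

For the minus signs we use the refined Young inequality of [18]. Write $Y_\lambda=\lambda A+(1-\lambda)B-A^\lambda B^{1-\lambda}$. Then
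$$Y_\theta-\theta(\sqrt A-\sqrt B)^2=2\theta\sqrt{AB}+(1-2\theta)B-A^\theta B^{1-\theta}\ge0,$$
and the same lower bound holds for $Y_{1-\theta}$ by symmetry. Since $Y_\theta+Y_{1-\theta}\le(\sqrt A-\sqrt B)^2$, both are at most $(1-\theta)(\sqrt A-\sqrt B)^2$. This proves (17).

The ratio of the constants in (17) is $\kappa_p$. Integration gives the assertion for $L^p$ and its subspaces, with $d(x,y)=\sqrt{\theta/2}\,\|\phi(x)-\phi(y)\|_2$.

For self-adjoint $x,y\in S_p$, take orthonormal eigenbases $(e_i)$ and $(f_l)$, with eigenvalues $a_i$ and $b_l$. Apply (17) to $(a_i,b_l)$ and sum with weights $|\langle e_i,f_l\rangle|^2$. The two sums are $D_g(x,y)$ and $\|\phi(x)-\phi(y)\|_2^2$.

(b) Write $x=au$ and $y=bw$, with $a,b\ge0$ and $\|u\|=\|w\|=1$. Let $\sigma=\langle u,Jw\rangle\in[-1,1]$, where $J$ is the normalized duality mapping. Then
$$D_g(x,y)=a^s/s+(1-1/s)b^s-ab^{s-1}\sigma .$$
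This is affine in $\sigma$ and equals $\delta_s(\pm a,b)$ at $\sigma=\pm1$. By (17) with exponent $s$, it is comparable, with ratio of constants $\kappa_s$, to
$$(a^{s/2}-b^{s/2})^2+2(ab)^{s/2}(1-\sigma).$$
Now $1-\sigma$ is the Bregman distance of $(u,w)$ for $\|\cdot\|^p/p$. By (a), the last display is comparable, with ratio $\kappa_p$, to
$$(a^{s/2}-b^{s/2})^2+(ab)^{s/2}\|\phi(u)-\phi(w)\|_2^2=\|a^{s/2}\phi(u)-b^{s/2}\phi(w)\|_2^2 .$$
This is the square of a metric on $E$.

(c) The bounds $\frac\mu2\|x-y\|^2\le D_g(x,y)\le\frac L2\|x-y\|^2$ give $\kappa=L/\mu$. For the other value, take
$$d(x,y)=\max\Big\{\sqrt{\mu/2}\,\|x-y\|,\ \|\nabla g(x)-\nabla g(y)\|/\sqrt{2L}\Big\}.$$
Since $g^*$ is $(1/L)$-strongly convex, $d^2\le D_g$. Also
$$D_g(x,y)\le\langle x-y,\nabla g(x)-\nabla g(y)\rangle\le2\sqrt{L/\mu}\;d(x,y)^2 .\qquad∎$$

For instance, let $\Phi$ be a completely positive, trace preserving map on $N\times N$ matrices. By the monotonicity of quasi-entropies [19], $Tx=\Phi(x^p)^{1/p}$ is Bregman nonexpansive on the positive cone in case (a), and it fixes $0$. The constant and the exponent in (15) depend on neither $N$ nor $\Phi$.

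**Corollary 12.** *Let $E$ be uniformly convex and uniformly smooth, and either $2$-uniformly convex or $2$-uniformly smooth. Then the conclusion of Theorem 9 holds for $g=\|\cdot\|^2$.*

*Proof.* If $E$ is $2$-uniformly convex, then $D_g(x,y)\ge c\|x-y\|^2$ for some $c>0$ [20]. If $E$ is $2$-uniformly smooth, the same inequality in $E^*$ gives $D_g(x,y)\ge c\|Jx-Jy\|^2$, and $J^{-1}$ is uniformly continuous on bounded sets. Either inequality provides the required metric. ∎

**Remark 13.** (a) The order in Theorem 8 cannot be improved in general. Take $\tau_n\ge1$, and let $T$ be a rotation of the Euclidean plane with $\|I-T\|^2=s:=1/(2\tau_n)$. For $\|x_1\|=1$,
$$\|x_n-Tx_n\|^2=s\prod_{i<n}(1-sv_i)\ge\frac1{4\tau_n}.$$

(b) Condition (3) cannot be weakened to the relative nonexpansiveness of [6]. On $C=[0,1]$ with $g(a)=a^2$ and $0<\varepsilon<1/2$, let $Ta=a-\varepsilon$ for $a>1/2$, and $Ta=0$ otherwise. This mapping is relatively nonexpansive. For $x_1=1$ and $\gamma_n=1/2$, the residual exceeds $1/4$ at some $n>1/\varepsilon$. Resolvents of monotone operators need not satisfy (3), and our theorems cover only those that do.

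(c) We do not know whether the exponent $1/\kappa$ in Theorem 7 can be improved when $\kappa>1$. Nor do we know whether the metric hypothesis in Theorem 9 can be removed, or whether the iterates of (4) always converge weakly under the hypotheses of Theorem 10.
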